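# Shuffle once: cyclic coordinate descent within a logarithm of the accelerated randomized rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a coordinate method for composite linear models that visits the blocks in the same order in every pass. If that order is drawn at random once, the method needs at most $O(\log n)$ times the number of passes guaranteed for accelerated randomized coordinate descent, where $n$ is the number of blocks. The overhead does not depend on the accuracy, the conditioning or the size of the blocks. Earlier bounds for a fixed order lose a factor of up to $\sqrt n$ or more. The shuffle can be generated from about $2\log_2 n$ random bits, which is optimal up to a factor of about two.

We also determine how often one must reshuffle on strongly convex problems. To reach relative error $\epsilon$ at the randomized linear rate, $\log(1/\epsilon)$ shuffles are sufficient and, in an oracle model, necessary, both up to factors polylogarithmic in $n$.

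The algorithm reweights a Gauss–Seidel sweep so that it acts as an approximate proximal step in a norm built from a binary tree over the order.

## 1 Introduction

Many estimators are computed by minimizing a smooth loss of a linear model plus a penalty that separates over blocks of variables. Given a matrix $A=[A_1\ \cdots\ A_n]$ with $m$ rows, convex losses $\phi_r$ and convex penalties $\psi_j$, the task is

$$
\min_x F(x),\qquad F(x)=\sum_{r=1}^m\phi_r\big((Ax)_r\big)+\sum_{j=1}^n\psi_j(x_j). \tag{1}
$$

Examples include the Lasso, the group Lasso, sparse logistic regression, and the duals of support vector machines and of regularized finite sums.

Coordinate descent is a standard solver for (1), and widely used software runs it in a fixed cyclic order (Friedman et al., 2010). The theory, however, favors sampling. Fix a starting point $x^0$ and a minimizer $x^*$, and write

$$
S=\sum_{j=1}^n\|A_j(x_j^0-x_j^*)\|^2,\qquad \Delta=F(x^0)-F(x^*).
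$$

For $1$-smooth losses, the known accelerated guarantees after $T$ passes are of two kinds.

1. Methods that sample a fresh block at every step have expected error $O((S+\Delta)/T^2)$ (Fercoq and Richtárik, 2015; Lin, Lu and Xiao, 2015).
2. Methods that keep a fixed order have error $O(\|A\|^2\|x^0-x^*\|^2/T^2)$ or worse (Beck and Tetruashvili, 2013; Lin, Song and Diakonikolas, 2023). This is no better than a full-gradient method. When the columns are correlated, the numerator can be $n$ times larger than $S$.

Sun and Ye (2021) ask whether cyclic methods can have the guarantees of randomized ones. They show that the classical cyclic method cannot, using a matrix on which every fixed order is slow. We show that a modified cyclic method can, up to one logarithm, if its order is drawn independently of the problem. Below, $\omega\le n$ is the largest number of blocks that meet a row of $A$, and $\ell=1+\lceil\log_2\omega\rceil$.

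**Theorem 1 (One shuffle).** *Under Assumptions 1 and 2 below, there is an algorithm that draws one uniformly random order, uses it in every pass, and uses no other randomness. For any integers $T\ge1$ and $q\ge0$, after $T+q\lceil17\sqrt\ell\rceil$ passes it returns $x$ with*

$$
\mathbb E F(x)-F(x^*)\le\frac{144\,(\ell^2S+2^{-q}\ell\Delta)}{(T+1)^2}.
$$

For strongly convex problems, one would like a linear rate with the same overhead. One shuffle is then not enough, and we identify how many are needed.

**Theorem 2 (Shuffles needed for a linear rate).** *Consider problems with $\|A_j\|\le1$ for which $F$ is $(1/\kappa)$-strongly convex, where $\kappa\ge1$. Let $0<\epsilon<1$.*

*(a) Expected error $\epsilon\Delta$ is reached with $\lceil\log_2(1/\epsilon)\rceil$ shuffles, each followed by $\lceil30\ell\sqrt\kappa\rceil$ passes.*

*(b) Let $n\ge3$ and $\epsilon\le(4n\kappa)^{-4}$. In the oracle model of Section 4.1, a method that guarantees expected error $\epsilon\Delta$ with $T$ passes and at most $s$ shuffles must have*

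$$
T\ge\frac{\sqrt{k\kappa}}{136}\log\frac1\epsilon,\qquad k=\Big\lfloor\min\Big\{\frac n3,\ \frac{\log(1/\epsilon)}{6s}\Big\}\Big\rfloor .
$$

Independent sampling needs $O(\sqrt\kappa\log(1/\epsilon))$ passes. By (b), coming within a factor $C=\operatorname{polylog}(n)$ of this count forces $s=\Omega(\log(1/\epsilon)/C^2)$.

The difficulty in reusing an order is that the iterates come to depend on it. Our analysis never takes an expectation involving an iterate. We prove a deterministic bound that holds for every order and depends on the order only through a norm of the single vector $x^0-x^*$. Randomness is used once, to bound that norm.

### 1.1 Formal setup

**Assumption 1 (Regularity).** Each $\phi_r:\mathbb R\to\mathbb R$ is convex with a $1$-Lipschitz derivative. Each $\psi_j$ is closed, proper and convex. The function $F$ has a minimizer, and $F(x^0)<\infty$.

Other smoothness constants can be absorbed by rescaling the rows of $A$.

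**Assumption 2 (Computational model).** Two operations are available.

- A *block step* takes $j$ and $c\in\mathbb R^m$. It returns a minimizer $z$ of $\psi_j(z)+\frac12\|A_jz-c\|^2$, assumed to exist, together with $A_jz$.
- A *scalar step* takes $r$, $\gamma\ge0$ and $c\in\mathbb R$, and minimizes $\gamma\phi_r(z)+\frac12(z-c)^2$. It is not needed for the squared loss.

For a single coordinate, a block step is one proximal step on $\psi_j$. The same can be arranged for larger blocks by appending the rows $(\|A_j\|^2I-A_j^\top A_j)^{1/2}$, acting on block $j$ alone, with zero loss. This replaces $S$ by $\sum_j\|A_j\|^2\|x_j^0-x_j^*\|^2$.

A *pass* visits every block once. A method uses *$s$ shuffles* if its passes split into $s$ consecutive runs with one order in each run.

**Notation.** Let $F^*=F(x^*)$ and $\psi(x)=\sum_j\psi_j(x_j)$. For a positive semidefinite $B$, let $\|w\|_B^2=w^\top Bw$. For an index set $I$, let $w(I)=\sum_{i\in I}w_i$.

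**Lifting.** For each row $r$, let $J_r$ be a nonempty set containing every block with a nonzero entry in that row. Put $p_r=|J_r|$ and $\omega=\max_r p_r$. The choice $J_r=[n]$ is always allowed, and we call it the *dense pattern*. We work in the space $\mathcal U=\bigoplus_r\mathbb R^{J_r}$, with the maps

$$
u(x)_{rj}=(A_jx_j)_r,\qquad (Mw)_r=\sum_{j\in J_r}w_{rj},\qquad (\Pi w)_{rj}=\frac{(Mw)_r}{p_r}.
$$

Thus $Mu(x)=Ax$ and $S=\|u(x^0)-u(x^*)\|^2$. The map $\Pi$ is the orthogonal projection onto vectors that are constant in each row.

### 1.2 Pass counts and related work

Table 1 compares guarantees for the squared loss with $\|A_j\|=1$. Here $R_0=\|x^0-x^*\|$ and $1\le\|A\|\le\sqrt n$.

| Method | Randomness | Convex, error $\epsilon$ | Strongly convex, error $\epsilon\Delta$ |
|---|---|---|---|
| Accelerated gradient | none | $\Vert A\Vert R_0/\sqrt\epsilon$ | $\Vert A\Vert\sqrt\kappa\log(1/\epsilon)$ |
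| A-CODER | none | $\hat L^{1/2}R_0/\sqrt\epsilon$ | $(\hat L\kappa)^{1/2}\log(\hat L\kappa/\epsilon)$ |
| APPROX, APCG | every step | $(R_0+\sqrt\Delta)/\sqrt\epsilon$ | $\sqrt\kappa\log(1/\epsilon)$ |
| **Theorem 1** | one shuffle | $\ell R_0/\sqrt\epsilon+\sqrt\ell\log(2+\Delta/\epsilon)$ | |
| **Theorem 2** | $\log(1/\epsilon)$ shuffles | | $\ell\sqrt\kappa\log(1/\epsilon)$ |

*Table 1: Passes, up to constants. The constant $\hat L$ of A-CODER is at least $\|A\|^2$.*

**Coordinate descent.** Nesterov (2012) accelerated randomized coordinate descent. APPROX (Fercoq and Richtárik, 2015) and APCG (Lin, Lu and Xiao, 2015) extend it to composite problems. For cyclic orders, Beck and Tetruashvili (2013) and Sun and Hong (2015) proved rates that depend on the global smoothness constant. A-CODER (Lin, Song and Diakonikolas, 2023) is an accelerated cyclic method for composite problems and is the closest earlier result. It applies to general smooth terms, whereas we use the linear structure in (1). Chambolle and Pock (2015) accelerate exact alternating minimization over two nonsmooth blocks.

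**Permutations.** Oswald and Zhou (2017) study reordered Gauss–Seidel iterations for linear systems, with bounds that still grow with $\|A\|$. For randomly permuted coordinate descent, which draws a new order in every pass, see Lee and Wright (2019) and arXiv:2612.09654. For finite sums, Shamir (2016) shows that one shuffle suffices for SVRG on sufficiently well-conditioned least squares. Jin et al. (2025) reuse samples across subproblems by solving each to high accuracy and adding noise. We need neither device.

**Techniques.** Our outer loop is an accelerated approximate proximal point iteration (Güler, 1992; Monteiro and Svaiter, 2013; Frostig et al., 2015; Lin, Mairal and Harchaoui, 2015). As in Frostig et al., an inexact step supplies a global lower bound on the objective. Our error criterion is closest to that of Monteiro and Svaiter. The idea of following a triangular sweep with a linear correction comes from He, Tao and Yuan (2012). The dyadic decomposition of a triangular matrix is classical (Kwapień and Pełczyński, 1970). Our lower bounds use Nesterov's (2004) chain, divided among components as in Arjevani and Shamir (2015) and hidden by a random rotation as in Woodworth and Srebro (2016). The latter paper already separates deterministic from randomized methods for finite sums.

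### 1.3 Main results

Theorems 1 and 2 rest on three results.

- In Section 2 we multiply the earlier updates in a Gauss–Seidel sweep by weights between $1$ and $2$, read off a binary tree. For every order, the resulting sweep is an approximate proximal step in a tree norm on $\mathcal U$.
- In Section 3 we accelerate these sweeps. We show that under a random order, the squared tree norm of a fixed centered vector is at most $O(\ell^2)$ times its squared Euclidean norm in expectation. Fewer than $4n^2$ possible orders suffice for this.
- In Section 4 we show that the rate in Theorem 1 is optimal up to the factor $\ell^2$, that it requires $\Omega(n/\log^2n)$ possible orders, and that Theorem 2(b) holds.

We do not know whether the factor $\ell$ in the number of passes is necessary. The lower bounds concern access through block steps, and their instances have large blocks.

### 1.4 Paper organization

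Sections 2 and 3 each state an algorithm and its guarantees and then analyze it. Section 4 proves the lower bounds, and Section 5 gives the cost of a pass. Appendix A contains two technical lemmas. Appendix B applies the results to finite sums.

## 2 Tree-weighted sweeps

In this section the order is arbitrary and the loss is squared:

$$
F(x)=\tfrac12\|Ax-b\|^2+\psi(x). \tag{2}
$$

General losses are reduced to this case in Section 3.2.

### 2.1 Approximate proximal oracles

**Definition 3.** Let $H$ be positive definite on $\mathcal U$. An *$H$-oracle* maps any $y\in\mathcal U$ to a pair $(x,g)$ such that, for all $z$,

$$
F(z)\ge F(x)+\langle g,u(z)-y\rangle+\tfrac12\|g\|_{H^{-1}}^2. \tag{3}
$$

An exact minimizer of $F(x)+\frac12\|u(x)-y\|_H^2$ satisfies (3) with $g=H(y-u(x))$. We want an $H$ for which a single pass achieves (3), and which is small on randomly ordered vectors. The center $y$ need not be of the form $u(x)$.

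### 2.2 Algorithm

Consider a row with $p$ entries. Number them $0,\dots,p-1$ in the order in which their blocks are visited, and let $h=\max\{1,\lceil\log_2p\rceil\}$. For $0\le k\le h$, the *intervals of level $k$* are the nonempty sets

$$
\{a2^{h-k},\dots,(a+1)2^{h-k}-1\}\cap\{0,\dots,p-1\},\qquad a=0,1,\dots
$$

Level $0$ is the whole row, and level $h$ consists of singletons. Define

$$
B_k=\sum_{I\text{ of level }k}\mathbf 1_I\mathbf 1_I^\top,\qquad B=\sum_{k=1}^hB_k,\qquad H=9hB,\qquad
K_{ji}=\begin{cases}1+B_{ji}/h,& i<j,\\ 1,& i=j,\\ 0,& i>j.\end{cases}
$$

The entry $B_{ji}$ counts the levels $k\ge1$ at which $i$ and $j$ share an interval. Since $B_h=I$, the matrix $H$ is positive definite. Since $B_{jj}=h$,

$$
K+K^\top=\mathbf 1\mathbf 1^\top+B/h. \tag{4}
$$

We write $K^{(r)}$ for the matrix of row $r$. On $\mathcal U$, the operators $K$ and $H$ act row by row.

> **Algorithm 1: Sweep$(y)$**
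>
> 1. Set $\rho=My-b$.
> 2. For each block $j$, in order:
>    - For each $r$ with $j\in J_r$, set $c_r=y_{rj}-\rho_r+\sum_{i\in J_r\text{ before }j}K^{(r)}_{ji}(y_{ri}-u_{ri})$. Set the other entries of $c$ to zero.
>    - Let $x_j$ be the result of a block step at $c$, and set $u_{rj}=(A_jx_j)_r$.
> 3. Return $x$ and $g=K(y-u)$.

If all the weights were $1$ and $y$ were the lift of a point, this would be an ordinary pass of cyclic block minimization.

**Theorem 4 (A sweep as an oracle).** *For every order, Algorithm 1 is an $H$-oracle for (2).*

### 2.3 Analysis

By (4), the extra weights add $B/h$ to $K+K^\top$. We first show that this small addition controls the whole of $K$.

**Lemma 5 (Triangular bound).** *In each row, $\|Kd\|_{H^{-1}}^2\le\|d\|_B^2/h$ for all $d\in\mathbb R^p$.*

*Proof.* Each pair $i<j$ is first separated at a unique level $k\ge1$. At that level, $i$ and $j$ lie in the left and right children $I,I'$ of a common interval, and $K_{ji}=1+(k-1)/h\le2$. Hence, for any $v$,

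$$
\langle Kd,v\rangle=\langle d,v\rangle+\sum_{k=1}^h\Big(1+\frac{k-1}h\Big)\sum_{(I,I')\text{ siblings of level }k}d(I)\,v(I').
$$

By Cauchy–Schwarz, the inner sum is at most $\|d\|_{B_k}\|v\|_{B_k}$, and $\langle d,v\rangle\le\|d\|_{B_h}\|v\|_{B_h}$. Applying Cauchy–Schwarz once more, over the levels, gives

$$
\langle Kd,v\rangle\le3\sum_{k=1}^h\|d\|_{B_k}\|v\|_{B_k}\le3\|d\|_B\|v\|_B=h^{-1/2}\|d\|_B\|v\|_H.
$$

Now maximize over $\|v\|_H\le1$. ∎

*Proof of Theorem 4.* Let $u=u(x)$ and $d=y-u$, so that $g=Kd$. Optimality of the block step for $j$ says that $A_j^\top(c-A_jx_j)\in\partial\psi_j(x_j)$. By the definition of $c$, we have $c_r-u_{rj}=g_{rj}-\rho_r$ whenever $j\in J_r$. Summing the subgradient inequalities over $j$ gives

$$
\psi(z)\ge\psi(x)+\langle g-M^\top\rho,\ u(z)-u\rangle.
$$

Expanding the squared loss around $My$ gives

$$
\begin{aligned}
\tfrac12\|Az-b\|^2&\ge\tfrac12\|\rho\|^2+\langle M^\top\rho,u(z)-y\rangle,\\
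\tfrac12\|Ax-b\|^2&=\tfrac12\|\rho\|^2+\langle M^\top\rho,u-y\rangle+\tfrac12\|Md\|^2.
\end{aligned}
$$

When these three relations are combined, the terms in $\rho$ cancel:

$$
F(z)\ge F(x)+\langle g,u(z)-y\rangle+\langle Kd,d\rangle-\tfrac12\|Md\|^2.
$$

By (4), row $r$ contributes $\|d_r\|_B^2/(2h)$ to the last two terms, with $B$ and $h$ those of the row. By Lemma 5, these contributions sum to at least $\frac12\|g\|_{H^{-1}}^2$. ∎

## 3 Accelerated sweeps

We now add momentum in the lifted space. Shuffling reduces the tree norm of the centered part of a vector, but it has no effect on the row means. We therefore estimate the row means of $u(x^*)$ in a few short stages, resetting the centered part to its initial value each time.

### 3.1 Algorithm

> **Algorithm 2: Accelerated sweeps**
>
> *Subroutine* Stage$(v_0,T)$. For $t=0,\dots,T-1$, with $\theta_t=2/(t+2)$:
>
> - Set $y_t=(1-\theta_t)u(z_t)+\theta_tv_t$. In particular, $y_0=v_0$.
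> - Set $(z_{t+1},g_t)=\text{Sweep}(y_t)$.
> - Set $v_{t+1}=v_t-\theta_t^{-1}H^{-1}g_t$.
>
> The subroutine returns $z_T$.
>
> *Main routine*, given $x^0$, $T$ and $q$. Write $v(x)=(I-\Pi)u(x^0)+\Pi u(x)$.
>
> 1. Set $x=x^0$.
> 2. Repeat $q$ times: $x\leftarrow\text{Stage}(v(x),\lceil17\sqrt\ell\rceil)$.
> 3. Return $\text{Stage}(v(x),T)$.

The order enters the guarantee only through the quantity

$$
D=\big\|(I-\Pi)\big(u(x^0)-u(x^*)\big)\big\|_H.
$$

**Theorem 6 (Any fixed order).** *Suppose that every row of (2) has $h\le\ell$. For every order, the output of Algorithm 2 satisfies*

$$
F(x)-F^*\le\frac{8D^2+144\cdot2^{-q}\ell\Delta}{(T+1)^2}.
$$

Theorem 1 follows by bounding $\mathbb E D^2$. That bound uses only the joint distribution of two positions, which gives the following.

**Corollary 7 (Few random bits).** *For every $n\ge2$ there is a list of fewer than $4n^2$ orders such that Theorem 1 holds, with the dense pattern, when the order is drawn uniformly from the list.*

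### 3.2 Analysis

The proof has three parts.

- Lemma 8 bounds the error of one stage.
- Lemma 9 bounds the tree norm of constant vectors and of shuffled vectors.
- Lemma 10 reduces general losses to the squared loss.

**Lemma 8 (One stage).** *The output of Stage$(v_0,T)$ satisfies $F(z_T)-F^*\le2\|v_0-u(x^*)\|_H^2/(T+1)^2$.*

*Proof.* Write $u^*=u(x^*)$ and $\delta_t=F(z_t)-F^*$. Average (3) at $z=z_t$ and at $z=x^*$, with weights $1-\theta_t$ and $\theta_t$. At $t=0$ only the second inequality is used. This gives

$$
\begin{aligned}
\delta_{t+1}&\le(1-\theta_t)\delta_t+\theta_t\langle g_t,v_t-u^*\rangle-\tfrac12\|g_t\|_{H^{-1}}^2\\
&=(1-\theta_t)\delta_t+\tfrac12\theta_t^2\big(\|v_t-u^*\|_H^2-\|v_{t+1}-u^*\|_H^2\big).
\end{aligned}
$$

Multiply by $(t+2)^2$, use $t(t+2)\le(t+1)^2$, and sum over $t$. ∎

**Lemma 9 (Tree norms).**

*(a) If every row has $h\le\ell$, then $\|\Pi w\|_H^2\le18\ell\|Mw\|^2$ for all $w\in\mathcal U$ and every order.*

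*(b) Let $w\in\mathbb R^p$ have sum zero, and let $w'$ be a uniformly random rearrangement of it. For any fixed partition of the positions into sets $I$, we have $\mathbb E\sum_Iw'(I)^2\le\|w\|^2$.*

*Proof.* (a) Take a constant row with sum $a$. Since $2^h\le2p$, its squared $B_k$-norm is

$$
a^2\sum_I(|I|/p)^2\le a^2\,2^{h-k}/p\le2^{1-k}a^2.
$$

Summing over $k\ge1$ and multiplying by $9h$ gives at most $18ha^2$.

(b) The case $p=1$ is trivial. Otherwise $\mathbb E(w'_i)^2=\|w\|^2/p$, and for $i\ne j$,

$$
\mathbb E\,w'_iw'_j=-\frac{\|w\|^2}{p(p-1)}\le0.
$$

Hence $\mathbb E\,w'(I)^2\le|I|\,\|w\|^2/p$. Sum over $I$. ∎

*Proof of Theorem 6.* The optimality condition $-A^\top(Ax^*-b)\in\partial\psi(x^*)$ implies

$$
\|A(x-x^*)\|^2\le2\big(F(x)-F^*\big)\quad\text{for all }x. \tag{5}
$$

Suppose that a stage starts from $v(x)$, where $x$ has error $\delta$. Then

$$
v(x)-u(x^*)=(I-\Pi)\big(u(x^0)-u(x^*)\big)+\Pi\big(u(x)-u(x^*)\big).
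$$

By Lemma 9(a) and (5), the squared $H$-norm of this vector is at most $2D^2+72\ell\delta$. By Lemma 8, a stage of length $T'$ ends with error at most

$$
\frac{4D^2+144\ell\delta}{(T'+1)^2}. \tag{6}
$$

For $T'=\lceil17\sqrt\ell\rceil$, this is at most $D^2/(72\ell)+\delta/2$. After $q$ short stages the error is therefore at most $D^2/(36\ell)+2^{-q}\Delta$. Substitute this into (6) with $T'=T$. ∎

For the squared loss, applying Lemma 9(b) at each level of each row gives $\mathbb E D^2\le9\ell^2S$, which proves Theorem 1 in that case.

For a general loss, we divide each $\phi_r$ into $p_r$ equal parts and interleave them with the blocks. Lemma 14 in Appendix A provides a closed convex function $\chi_r$ with $\phi_r(z)=\min_a\{\chi_r(a)+\frac12(z-a)^2\}$. Introduce a scalar variable $\xi_{rj}$ for each $r$ and $j\in J_r$, and let

$$
\widetilde F(x,\xi)=\frac12\sum_r\Big((Ax)_r-\sum_{j\in J_r}\xi_{rj}\Big)^2+\psi(x)+\sum_r\sum_{j\in J_r}\frac{\chi_r(p_r\xi_{rj})}{p_r}.
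$$

This has the form (2), with each $\xi_{rj}$ a block that meets only row $r$. We visit the variables $\xi_{rj}$ immediately after block $j$. Row $r$ then has $2p_r$ entries, which alternate between the two types, and its depth is $h=1+\lceil\log_2p_r\rceil\le\ell$.

**Lemma 10 (General losses).** *Let $\xi(x)_{rj}=\big((Ax)_r-\phi_r'((Ax)_r)\big)/p_r$.*

*(a) $\min_\xi\widetilde F(x,\xi)=\widetilde F(x,\xi(x))=F(x)$.*

*(b) A block step for $\xi_{rj}$ takes one scalar step.*

*(c) Start from $(x^0,\xi(x^0))$ and compare with $(x^*,\xi(x^*))$. If the original blocks are ordered uniformly at random, then $\mathbb E D^2\le18\ell^2S$.*

*Proof.* (a) By Jensen's inequality, it is optimal to make the $\xi_{rj}$ equal within each row. Lemma 14 then gives their sum and the optimal value.

(b) We must minimize $\chi(p\xi)/p+\frac12(\xi-c)^2$ for a given scalar $c$. A scalar step finds $z$ with $z+(p-1)\phi'(z)=pc$. Put $\xi=c-\phi'(z)$, so that $p\xi=z-\phi'(z)$. By Lemma 14, $c-\xi=\phi'(z)\in\partial\chi(p\xi)$, which is the optimality condition.

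(c) Fix a row $r$. Let $w_j=(A_j(x_j^0-x_j^*))_r$ and $W=\sum_jw_j$. The lifted difference consists of the pairs $(w_j,-a)$ in random order, where $a=\xi(x^0)_{rj}-\xi(x^*)_{rj}$ does not depend on $j$. Since $z-\phi'(z)$ is $1$-Lipschitz, $|a|\le|W|/p$.

At level $h$, centering can only decrease the Euclidean norm. That level therefore contributes at most $\|w\|^2+pa^2\le2\|w\|^2$ to the squared $B$-norm.

At every other level, the intervals are unions of pairs. After centering, pair $j$ has sum $w_j-W/p$. By Lemma 9(b), each such level contributes at most $\|w\|^2$ in expectation.

The row thus contributes at most $9h(h+1)\|w\|^2\le18\ell^2\|w\|^2$ to $\mathbb E D^2$. Sum over the rows. ∎

*Proof of Theorem 1.* Run Algorithm 2 on $\widetilde F$ and return the $x$ part of its output. By Lemma 10(a), the initial error is $\Delta$, and the final error in $F$ is at most that in $\widetilde F$. Take expectations in Theorem 6 and apply Lemma 10(c). ∎

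*Proof of Corollary 7.* Add dummy blocks with $A_j=0$ and $\psi_j=0$ until the number of blocks is a power of two, $n'<2n$. Identify both positions and blocks with the field of $n'$ elements. Put block $\alpha i+\beta$ at position $i$, where $\alpha\ne0$ and $\beta$ are uniform and independent. Any two distinct positions then hold a uniformly random pair of distinct blocks. The proof of Lemma 9(b) uses nothing else. ∎

*Proof of Theorem 2(a).* Strong convexity gives $S\le2\kappa\Delta$ for any starting point. With $q=0$ and $T=\lceil30\ell\sqrt\kappa\rceil$, Theorem 1 bounds the expected error by $432\ell^2\kappa\Delta/(T+1)^2\le\Delta/2$. Repeat this $\lceil\log_2(1/\epsilon)\rceil$ times, each time starting from the previous output with an independent order. ∎

## 4 Lower bounds

### 4.1 Oracle model and statements

We consider problems of the form (2). A method is given $b$ and the penalties $\psi_j$, and it learns about $A_j$ only while visiting block $j$. During a visit it may make several queries $(c,\gamma)$ with $\gamma>0$. Each query returns

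$$
z=\arg\min_{z'}\Big\{\psi_j(z')+\frac\gamma2\|A_jz'-c\|^2\Big\}\qquad\text{and}\qquad A_jz.
$$

The method makes $T\ge1$ passes. It may be randomized, may compute without limit, and may choose the order of each pass at the start of that pass. We require only that the number of queries and the values $\gamma\|c\|$ be at most some finite $R$. This bound may depend on $n$, $T$, the penalties and $\|b\|$, but not on $m$ or $A$. With the dense pattern and $x^0=0$, our algorithms meet this requirement on the instances below.

Besides Theorem 2(b), we prove the following.

**Theorem 11 (Convex problems).** *Let $T\ge n\ge2$. For every method making $T$ passes, there is a random problem on which, with $x^0=0$ and with probability at least $1/3$,*

$$
F(x)-F^*\ge\frac{S+\Delta}{250\,T^2}>0.
$$

*If the method uses a single order, taken from a list of $Q$ orders fixed in advance, the same holds with the bound multiplied by $\lfloor n/2\rfloor/Q$.*

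The guarantee of Corollary 7 therefore requires $Q=\Omega(n/\log^2n)$. Equivalently, the shuffle needs $(1-o(1))\log_2n$ random bits.

### 4.2 Analysis

**Chains.** A *chain* has rows $1,\dots,N$, with $N$ even, and links $1,\dots,N-1$. Each link has $k$ blocks as its *owners*, and consecutive links have disjoint sets of owners. Each owner of link $i$ has one variable whose column is $a_i=(e_i-e_{i+1})/\sqrt2$. The target vector is $e_1$.

A *chain problem* places several chains on disjoint sets of rows, shares the $n$ blocks among them, and uses the penalties

$$
\psi_j(z)=\frac\mu2\|z\|^2+\tau\|z\|_1.
$$

Each $A_j$ has orthonormal columns.

Initially, only the first row of each chain is *open*. If row $i$ is open when a visit to an owner of link $i$ begins, then link $i$ and row $i+1$ become open. The open rows of a chain always form a prefix, and they depend only on the sequence of visits. The next lemma shows that no method can make use of closed links.

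**Lemma 12 (Hiding).** *Fix a chain problem with $\tau>0$, and fix a method. Suppose that, for every sequence of visits the method is allowed, every point supported on the links open at the end has error at least $\eta$. Then, on a randomly rotated copy of the problem, the method has error at least $\eta$ with probability at least $1/3$.*

*Proof.* Let the problem have $m_0$ rows. Draw a uniformly random $m\times m_0$ matrix $U$ with orthonormal columns, and an independent diagonal matrix $\Xi$ of uniform signs. Replace $(A,b)$ by $(UA\Xi,Ub)$. The objective becomes $x\mapsto F(\Xi x)$.

In the answer to a query, the variable of link $i$ is obtained by soft thresholding. It is zero whenever $\gamma|\langle Ua_i,c\rangle|\le\tau$. Also, during a visit to block $j$, every closed link owned by $j$ has both of its rows closed.

Consider a modified oracle that always returns zero on closed links. We halt the method if it would exceed its limits on queries, passes or orders. The transcript is then determined by the method's randomness, the columns of $U$ for open rows, and the signs on open links. Given these, each closed column of $U$ is uniform on a unit sphere in a space of dimension at least $m-m_0$.

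It follows that $\mathbb E\langle Ue_r,\gamma c\rangle^2\le R^2/(m-m_0)$ for each query and each closed row $r$. By Markov's inequality, the probability that any of these inner products exceeds $\tau/2$ in absolute value is at most

$$
\frac{4m_0R^3}{\tau^2(m-m_0)}.
$$

Choose $m$ so that this is at most $1/6$. Outside this event, the two oracles give the same answers.

Let $x$ be the output under the modified oracle. Flipping all signs on closed links preserves the conditional distribution of $\Xi$. The two resulting points $\Xi x$ average to a point supported on open links. By convexity, at least one of them has error at least $\eta$. The error is thus at least $\eta$ with probability at least $1/2$ under the modified oracle, and with probability at least $1/3$ under the true one. ∎

**Lemma 13 (Cost of a closed link).** *In any chain problem, the following holds for all sufficiently small $\tau>0$. If $x$ vanishes on link $N/2$ of some chain, then*

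$$
F(x)-F^*\ge\begin{cases}\dfrac1{4N},&\mu=0,\\[2mm] \dfrac\mu{8k}\exp\big(-N\sqrt{2\mu/k}\big),&\mu>0.\end{cases}
$$

*Moreover, with $C$ chains and $x^0=0$, we have $\Delta\le C/2$, and $S\le2CN/k$ for some minimizer.*

*Proof.* Let $f_i$ be the sum of the variables of link $i$, divided by $\sqrt2$, and put $f_0=1$ and $f_N=0$. When $\tau=0$, the objective of one chain is at least

$$
E(f)=\frac12\sum_{i=1}^N(f_i-f_{i-1})^2+\frac\mu k\sum_{i=1}^{N-1}f_i^2, \tag{7}
$$

with equality when the variables of each link are equal. Lemma 15 therefore gives twice the stated error bounds at $\tau=0$. Adding the $\ell_1$ term lowers the error of any point by at most $\tau\|\bar x\|_1$, where $\bar x$ is a minimizer at $\tau=0$. This proves the first claim.

Next, $\Delta\le F(0)=C/2$. Equalizing the variables of each link and clipping each $f_i$ to $[0,1]$ does not increase $F$. Some minimizer thus has all its variables in $[0,\sqrt2/k]$, which gives $S\le2CN/k$. ∎

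*Proof of Theorem 11.* Let $N=4T+2\le5T$.

For the first claim, use one chain with $k=1$. One block owns the odd links and another owns the even links.

For the second claim, let $k=\lfloor n/2\rfloor$ and use one chain for each order in the list. The first $k$ blocks of that order own the odd links, and the last $k$ own the even links.

In both cases there is a chain in which each pass opens at most two links. Its link $N/2=2T+1$ stays closed. By Lemmas 12 and 13, the error is at least $1/(4N)$ with probability at least $1/3$. Since $N\ge k$, we have $S+\Delta\le5CN/(2k)$, and hence

$$
\frac1{4N}\ge\frac{k(S+\Delta)}{10CN^2}\ge\frac kC\cdot\frac{S+\Delta}{250T^2}.\qquad∎
$$

For Theorem 2(b), the orders are not known in advance. We include a chain for every way in which they could split a fixed set of $2k$ blocks into an early half and a late half. Each chain carries only an exponentially small share of the initial error, but at high accuracy that share matters.

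*Proof of Theorem 2(b).* We may assume $k\ge1$. Let $\mu=1/\kappa$, $s'=\min\{s,T\}$, $\Lambda=\lceil T/s'\rceil$ and $N=24T$. Group the links of a chain into *cells* of three, and the cells into *sections* of $\Lambda$. The first $2s'$ sections contain $6s'\Lambda\le N/2$ links.

Make one chain for each sequence $(O_1,\dots,O_{2s'})$ of $k$-element subsets of $[2k]$. In every cell of section $a$, the owners of the three links are, in this order,

$$
[2k]\setminus O_a,\qquad O_a,\qquad\{2k+1,\dots,3k\}.
$$

Later links repeat the pattern of section $2s'$. The number of chains is $C\le16^{ks'}\le e^{3ks}$.

Consider any sequence of $T$ passes made of at most $s'$ runs, with lengths $T_1,T_2,\dots$. Assign to run $e$ the next $\lceil T_e/\Lambda\rceil$ sections. This uses at most $T/\Lambda+s'\le2s'$ sections. Select a chain in which, for each assigned section $a$, the set $O_a$ consists of the $k$ blocks of $[2k]$ that come first in the order of the corresponding run. Assign to each pass $t$ a cell $c(t)$ in a section of its run, with $c(1)<c(2)<\cdots$.

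We claim that the second link of $c(t)$ is closed after pass $t$. At the start of pass $t$, the first link of $c(t)$ is closed. This is clear for $t=1$, and for $t>1$ it follows from the claim for $t-1$. That link can be opened only by a block of $[2k]\setminus O_a$. By the time such a block is visited, every block of $O_a$ has already had its visit in this pass. The second link therefore stays closed, which proves the claim.

Link $N/2$ of the selected chain is thus closed at the end. By Lemmas 12 and 13, and since $\Delta\le C/2$, the expected error is at least

$$
\frac\Delta{12k\kappa}\exp\Big(-3ks-\frac{34T}{\sqrt{k\kappa}}\Big).
$$

This must be at most $\epsilon\Delta$. By assumption, $12k\kappa\le4n\kappa\le\epsilon^{-1/4}$ and $e^{3ks}\le\epsilon^{-1/2}$. Hence $34T/\sqrt{k\kappa}\ge\frac14\log(1/\epsilon)$. ∎

## 5 Implementation

Apart from its $n$ block steps, a pass takes $O(\sum_rp_r)$ arithmetic operations. General losses add $\sum_rp_r$ scalar steps. For single coordinates and the true sparsity pattern, $\sum_rp_r$ is the number of nonzeros of $A$, after discarding empty rows. It suffices to check two operations in a row of length $p$.

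**Weighted sums.** Let $P_j=\sum_{i<j}d_i$, and let $a_k(j)$ be the first position of the level-$k$ interval containing $j$. Then

$$
\sum_{i<j}K_{ji}d_i=2P_j-\frac1h\sum_{k=1}^hP_{a_k(j)}.
$$

A term of the last sum changes only when the sweep enters a new interval. This happens $O(p)$ times in total.

**Solving $Bz=g$.** For an interval $I$, let $o_I$ be the sum of $z(I')$ over its proper ancestors $I'$ of level at least $1$. The equation at leaf $i$ is $z_i+o_{\{i\}}=g_i$. By induction from the leaves, $z(I)=\alpha_I-\beta_Io_I$, where $(\alpha_I,\beta_I)=(g_i,1)$ at leaf $i$. At an internal interval,

$$
(\alpha_I,\beta_I)=\frac{(\alpha',\beta')}{1+\beta'},
$$

where $\alpha'$ and $\beta'$ are the sums of the children's coefficients. One upward traversal computes these coefficients. One downward traversal, starting from $o_I=0$ at level $1$, then gives $z$.

**Memory.** The method stores $O(\sum_rp_r)$ numbers. This is comparable to the size of the data, and more than ordinary coordinate descent needs.

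## A Technical lemmas

The first lemma is the classical fact that a smooth convex function is a Moreau envelope (Moreau, 1965). The second is the standard calculation for a chain.

**Lemma 14.** *Let $\phi:\mathbb R\to\mathbb R$ be convex with a $1$-Lipschitz derivative. There is a closed proper convex function $\chi$ with $\phi(z)=\min_a\{\chi(a)+\frac12(z-a)^2\}$. The minimum is attained at $a=z-\phi'(z)$, and $\phi'(z)\in\partial\chi(a)$ there.*

*Proof.* The Fenchel conjugate $\phi^*$ is $1$-strongly convex, so $\zeta(g)=\phi^*(g)-g^2/2$ is closed, proper and convex. Let $\chi=\zeta^*$ and $g=\phi'(z)$. Then $z\in\partial\phi^*(g)$, so $z-g\in\partial\zeta(g)$ and $g\in\partial\chi(z-g)$. This is the optimality condition for $a=z-g$. Finally,

$$
\chi(z-g)=g(z-g)-\zeta(g)=\phi(z)-g^2/2.\qquad∎
$$

**Lemma 15.** *Let $E$ be as in (7), with $f_0=1$ and $f_N=0$. If $f_{N/2}=0$, then $E(f)-\min E$ is at least $1/(2N)$ when $\mu=0$, and at least $\frac\mu{4k}\exp(-N\sqrt{2\mu/k})$ when $\mu>0$.*

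*Proof.* When $\mu=0$, the minimum is $1/(2N)$, attained by equal increments. Cauchy–Schwarz on the first $N/2$ increments gives $E(f)\ge1/N$.

When $\mu>0$, define $\alpha>0$ by $\cosh\alpha=1+\mu/k$, so that $\alpha\le\sqrt{2\mu/k}$. The stationarity equations are solved by $f_i^*=\sinh(\alpha(N-i))/\sinh(\alpha N)$. Hence

$$
f_{N/2}^*=\frac1{2\cosh(\alpha N/2)}\ge\tfrac12e^{-\alpha N/2}.
$$

The claim follows from $E(f)-E(f^*)\ge\frac\mu k\|f-f^*\|^2$. ∎

## B Finite sums by duality

Let $P(y)=\frac1n\sum_jf_j(y)+\frac\lambda2\|y\|^2$, where $\lambda>0$ and each $f_j:\mathbb R^m\to\mathbb R$ is convex. Let $y^*$ be its minimizer, and put $\ell=1+\lceil\log_2n\rceil$. Here a pass evaluates one proximal map of each $f_j$. We also use one subgradient of each $f_j$ at the origin.

**Corollary 16.**

*(a) Suppose that each $f_j$ is $G$-Lipschitz. One shuffle and $T+O(\ell^{3/2})$ passes give a point $y$ with*

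$$
\mathbb E\|y-y^*\|^2\le\frac{(36\ell G)^2}{\lambda^2n(T+1)^2}.
$$

*(b) Suppose that each $f_j$ is $L$-smooth, and let $0<\epsilon\le1/2$. Then $\lceil\log_2(1/\epsilon)\rceil$ shuffles and $O\big(\ell\,(1+\sqrt{L/(\lambda n)})\log(1/\epsilon)\big)$ passes give a point $y$ with $\mathbb E\|y-y^*\|^2\le\epsilon\|\nabla P(0)\|^2/\lambda^2$.*

*Proof.* Let $h_j=f_j/(\lambda n)$. Consider (2) with $A_j=I$, $b=0$ and $\psi_j(x_j)=h_j^*(-x_j)$. By Moreau's identity, the block step at $c$ returns $c+\operatorname{prox}_{h_j}(-c)$.

Choose $g_j\in\partial f_j(y^*)$ with $\frac1n\sum_jg_j=-\lambda y^*$. The point $x_j^*=-g_j/(\lambda n)$ satisfies the optimality conditions of (2), and $Ax^*=y^*$. We output $y=Ax$. By (5), $\|y-y^*\|^2\le2(F(x)-F^*)$.

Start from $x_j^0\in-\partial h_j(0)$. This point minimizes $\psi$, so $\Delta\le\frac12\|Ax^0\|^2$.

In case (a), $S\le4G^2/(\lambda^2n)$ and $\Delta\le G^2/(2\lambda^2)$. Apply Theorem 1 with $q=\lceil\log_2n\rceil$.

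In case (b), each $\psi_j$ is $(\lambda n/L)$-strongly convex and $Ax^0=-\nabla P(0)/\lambda$. Apply Theorem 2(a) with $\kappa=\max\{1,L/(\lambda n)\}$. ∎

Part (a) bounds the distance to the minimizer. We do not claim the corresponding $1/T^2$ rate for the nonsmooth objective $P$ itself.
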